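\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Canonical Vector Copulas for Arbitrary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vector Sklar theorem of Fan and Henry attaches a vector copula to any distribution with several multivariate marginals, and gives uniqueness when these are absolutely continuous. Otherwise there can be infinitely many. We show that for every distribution one of them is canonical. If independent, absolutely continuous noise with finite mean is added to each block, then, as the noise vanishes, the vector ranks converge in mean square and the vector copula converges to a limit that does not depend on the noise. This limit is a Lipschitz function of the distribution, from the Hellinger distance to the $1$-Wasserstein distance, on the set of all distributions. Finally, consider a Gaussian kernel density estimator with bandwidth $\eps_n\to0$, based on $n$ i.i.d.\ observations. Its vector copula is consistent for the canonical one under every distribution if and only if $n\eps_n^{(d_*-1)/2}\to\infty$, where $d_*$ is the second largest block dimension.
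\end{abstract}

\maketitle

\section{Introduction}

According to the theorem of \citet{Sklar}, a distribution function $F$ on $\R^K$ with marginals $F_1,\ldots,F_K$ can be written as
\begin{equation}\label{eq:sklar}
F(x_1,\ldots,x_K)=C(F_1(x_1),\ldots,F_K(x_K))
\end{equation}
for a copula $C$, which is unique if the marginals are continuous. When they are not, one solution of \eqref{eq:sklar} still stands out. It is the multilinear, or checkerboard, copula, which is obtained by breaking ties at random and can be estimated consistently whatever the marginals.

\citet{FH} extend Sklar's theorem to random vectors $Y_1,\ldots,Y_K$ of dimensions $d_1,\ldots,d_K$. They replace each quantile function by the vector quantile $Q_k$, the gradient of a convex function that transports the uniform distribution on $[0,1]^{d_k}$ to the distribution of $Y_k$. Their main theorem provides uniform random vectors $U_k$ with $Y_k=Q_k(U_k)$. The joint distribution of $(U_1,\ldots,U_K)$ is called a vector copula, and they prove that it is unique if every $Y_k$ has a density.

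Many economic variables have no density. Budget shares lie on a hyperplane, censored outcomes accumulate on the faces of an orthant, and the price of an asset together with the payoff of an option on it lies on a curve. In such cases the vector quantile can collapse whole segments to points, even if the marginal has no atom. The theorem then neither singles out a vector copula nor says what a rank-based estimator is estimating.

This paper settles both questions for arbitrary marginals. First, we prove that the unique vector copula of $(Y_1+\eps_1Z_1,\ldots,Y_K+\eps_KZ_K)$ converges as the $\eps_k$ tend to zero. Here the $Z_k$ are independent noise vectors with densities and finite means. The limit $C_P$ is associated with the distribution $P$ of $(Y_1,\ldots,Y_K)$ and depends on $P$ alone. We call it the canonical vector copula. Second, we show that
\[
W_1(C_P,C_{\tilde P})\le3\sqrt{d_1+\cdots+d_K}\;H(P,\tilde P)
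\]
for all $P$ and $\tilde P$, where $H$ is the Hellinger distance. Third, we determine how much Gaussian smoothing is needed to recover $C_P$ from an i.i.d.\ sample under every $P$. For bandwidths $\eps_n\to0$, the necessary and sufficient condition is $n\eps_n^{(d_*-1)/2}\to\infty$, where $d_*$ is the second largest of the $d_k$. In particular, once two blocks are multivariate, breaking ties at random in the sample no longer suffices. None of these results places a condition on the moments or the support of $P$.

\subsection*{Related literature}
For univariate marginals, random tie breaking is the distributional transform studied in \citet{Rusch}. See \citet{GN} for the resulting copula and \citet{GNR} for its estimation. \citet{DFS} and \citet{Faug} prove Sklar's theorem by smoothing, and we take from them the idea of letting noise vanish.

Vector ranks are due to \citet{CGHH}. Randomized versions appear in \citet{FR} and, for empirical distributions, in \citet{GS}. Recent work on vector copulas, such as \citet{SHCC}, recovers the copula from the joint distribution under assumptions that make vector quantiles invertible. By \citet{McCann95} and \citet{Zaj}, invertibility holds if the marginals do not charge graphs of differences of convex functions. \citet{Gigli} and \citet{Aus} describe how optimal plans may split the mass on such graphs. Our concern is the joint distribution of the ranks when this splitting occurs.

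Quantitative stability in Wasserstein distances is known for transport maps out of a regular source, with sharp exponent \citep{OpenAI,WW}, and for transport plans \citep{CPP,Ford}. Estimates of that type cannot give ours: no selection of vector copulas is continuous in a Wasserstein distance at a point of non-uniqueness (Section~\ref{sec:sklar}).

Two ideas in the proofs have known antecedents. The passage to the limit adapts the two-scale argument by which \citet{CGS} obtain Knothe's map from Brenier's, and the limit is a conditional vector quantile in the sense of \citet{CCG}. The stability bound uses the determinant inequality behind displacement convexity \citep{McCann97}, in the spirit of the Sobolev estimates of \citet{Kol}.

\subsection*{Notation and conventions}
Throughout, $K\ge2$ and $D=d_1+\cdots+d_K$. The uniform distribution on $\cU_k=[0,1]^{d_k}$ is $\mu_k$. In statements about a single block we write $d$, $\cU$, $\mu$ and $P$ without index. Copulas are identified with probability measures, $g\#\nu$ is an image measure, $\nu|_A$ is a restriction, and $\Rightarrow$ denotes weak convergence. The Euclidean norm is $|\cdot|$, and $W_1$ is the corresponding $1$-Wasserstein distance. If $P$ and $\tilde P$ have densities $p$ and $\tilde p$ with respect to a measure $\lambda$, then $P\wedge\tilde P$ and $\sqrt{P\tilde P}$ are the measures with densities $\min(p,\tilde p)$ and $\sqrt{p\tilde p}$, and
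\[
\TV(P,\tilde P)=\frac12\int|p-\tilde p|\,d\lambda,\qquad
H^2(P,\tilde P)=\int(\sqrt p-\sqrt{\tilde p})^2\,d\lambda .
\]
Recall that $\TV\le H$. The conjugate and the subdifferential of a convex function $\chi$ are $\chi^*$ and $\partial\chi$.

\subsection*{Organization of the paper}
Section~\ref{sec:can} constructs the canonical vector copula and states the main theorem. Section~\ref{sec:sample} treats its recovery from data. Background on convexity and transport is in Appendix~\ref{app:A}, and the proofs are in Appendix~\ref{app:B}.

\section{Canonical Vector Copulas and Vector Sklar Theorem}\label{sec:can}

\subsection{Copulas with ties}
Let $Y$ be a random variable with distribution function $F$. All ranks in $[F(y-),F(y)]$ correspond to the same outcome $y$. The distributional transform picks one of them by setting
\begin{equation}\label{eq:dt}
U=F(Y-)+V\,(F(Y)-F(Y-)),
\end{equation}
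with $V$ uniform on $[0,1]$ and independent of $Y$. Applying \eqref{eq:dt} to each component of a vector, with independent copies of $V$, yields the checkerboard copula. The construction is simple because ties come only from atoms, which are countable and visible in a sample. Both features are lost in higher dimensions.

\subsection{Vector ranks with ties}
Let $P$ be a distribution on $\R^d$. By \citet{McCann95}, there is a $\mu$-almost everywhere unique gradient of a convex function, $Q_P=\nabla\psi_P$, with $Q_P\#\mu=P$. Put
\[
\phi_P(y)=\sup_{u\in(0,1)^d}\{u^\top y-\psi_P(u)\},
\]
and choose the additive constant so that $\phi_P(0)=0$. The \emph{tie set} $S_P$ is the set where the finite convex function $\phi_P$ is not differentiable. Off this set the vector rank $R_P=\nabla\phi_P$ is defined. If $P$ is absolutely continuous, then $P(S_P)=0$.

For $U\sim\mu$, let $\pi_P$ be the distribution of $(U,Q_P(U))$, and let $\kappa_P(y)$ be the conditional distribution of $U$ given $Q_P(U)=y$. For $P$-almost every $y$ it is carried by $\partial\phi_P(y)$, so it is the point mass at $R_P(y)$ if $y\notin S_P$.

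A \emph{noise distribution} is an absolutely continuous distribution $\gamma$ on $\R^d$ with finite first moment and mean zero. The centering is only a convenience, since ranks are unaffected by a shift. We write $P^\eps$ for the distribution of $Y+\eps Z$, where $Y\sim P$ and $Z\sim\gamma$ are independent.

\begin{definition}[Vector distributional transform]\label{def:T}
For a given noise distribution $\gamma$, let $z\mapsto T_P(y,z)$ be the gradient of a convex function that pushes $\gamma$ to $\kappa_P(y)$.
\end{definition}

There is a jointly Borel version of $T_P$ with values in $\cU$ (Appendix~\ref{app:A}). By construction, $(T_P(Y,Z),Y)$ has distribution $\pi_P$. When $d=1$, we recover \eqref{eq:dt}, with $V$ the rank of $Z$.

\begin{example}[Directional data]\label{ex:sphere}
Let $d\ge2$, let $u_\circ$ be the center of $\cU$, and let $X=(U-u_\circ)/|U-u_\circ|$ with $U\sim\mu$. The distribution of $X$ has a bounded density on the unit sphere, and its vector quantile is the gradient of $u\mapsto|u-u_\circ|$. In polar coordinates,
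\[
U=u_\circ+\rho(X)V^{1/d}X,\qquad \rho(x)=\frac1{2\max_i|x_i|},
\]
with $V$ uniform on $[0,1]$ and independent of $X$. Thus $X$ has no atoms, yet each outcome has a segment of ranks. For standard Gaussian noise, the transform is $u_\circ+\rho(x)\Phi(x^\top z)^{1/d}x$, where $\Phi$ is the standard normal distribution function.
\end{example}

Definition~\ref{def:T} is justified by the next result: the transform is the limit of ordinary vector ranks.

\begin{proposition}[Vanishing noise]\label{prop:noise}
Let $P$ be any distribution on $\R^d$, let $\gamma$ be a noise distribution, and let $(Y,Z)\sim P\otimes\gamma$. Then
\[
\lim_{\eps\downarrow0}\E\,|R_{P^\eps}(Y+\eps Z)-T_P(Y,Z)|^2=0.
\]
\end{proposition}

Transforms built from the same noise distribution can be compared with each other.

\begin{proposition}[Stability of the transform]\label{prop:stab}
Let $P$ and $\tilde P$ be any distributions on $\R^d$, and let $\gamma$ be a noise distribution.
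\begin{enumerate}
\item The image of $\sqrt{P\tilde P}\otimes\gamma$ under $(T_P+T_{\tilde P})/2$ is bounded above by $\mu$.
\item We have $\int|T_P-T_{\tilde P}|^2\,d\big((P\wedge\tilde P)\otimes\gamma\big)\le4d\,H^2(P,\tilde P)$.
\end{enumerate}
\end{proposition}

\subsection{Canonical Vector Sklar Theorem}\label{sec:sklar}
Now let $P$ be a distribution on $\R^{d_1}\times\cdots\times\R^{d_K}$ with marginals $P_k$. Write $Q_k$, $S_k$, $\kappa_k$ and $T_k$ for the objects attached to $P_k$. Following \citet{FH}, a \emph{vector copula} is a distribution $C$ on $\cU_1\times\cdots\times\cU_K$ with marginals $\mu_k$. It is \emph{associated with} $P$ if $(Q_1(U_1),\ldots,Q_K(U_K))\sim P$ when $(U_1,\ldots,U_K)\sim C$.

\begin{definition}[Canonical vector copula]
The canonical vector copula of $P$ is
\[
C_P=\int\kappa_1(y_1)\otimes\cdots\otimes\kappa_K(y_K)\,P(dy).
\]
\end{definition}

\begin{theorem}[Canonical Vector Sklar Theorem]\label{thm:main}
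Let $P$ be any distribution on $\R^{d_1}\times\cdots\times\R^{d_K}$. Let $Y\sim P$ and $Z_1,\ldots,Z_K$ be mutually independent, where $Z_k$ has a noise distribution $\gamma_k$ on $\R^{d_k}$.
\begin{enumerate}
\item The vector $(T_k(Y_k,Z_k))_{k\le K}$ has distribution $C_P$, which is a vector copula associated with $P$. It is the only one if $P_k(S_k)=0$ for all $k$.
\item As $\eps_1,\ldots,\eps_K\downarrow0$, at any relative rates, the unique vector copula associated with $(Y_k+\eps_kZ_k)_{k\le K}$ converges weakly to $C_P$.
\item For every distribution $\tilde P$ on the same space,
\[
W_1(C_P,C_{\tilde P})\le\sqrt D\,\TV(P,\tilde P)+2\Big(\sum_{k=1}^Kd_kH^2(P_k,\tilde P_k)\Big)^{1/2}\le3\sqrt D\,H(P,\tilde P).
\]
\item If $P^{(n)}\Rightarrow P$ and $(P^{(n)}_k\wedge P_k)(S_k)\to P_k(S_k)$ for all $k$, then $C_{P^{(n)}}\Rightarrow C_P$.
\end{enumerate}
\end{theorem}

Part (1) is elementary, and contains the existence and uniqueness statements of \citet{FH}. Their density formula also carries over. If $P$ has density $\ell$ with respect to $P_1\otimes\cdots\otimes P_K$, the definition of $C_P$ shows that it has density $\ell(Q_1(u_1),\ldots,Q_K(u_K))$. In particular, $C_P$ is the independence copula exactly when the blocks are independent.

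Part (2) takes the place of uniqueness for general marginals. It shows that the vector copula of \citet{FH} has exactly one extension to all distributions that is continuous under vanishing independent measurement error. For instance, let $Y_1=Y_2=X$ in Example~\ref{ex:sphere}. Each bivariate copula for a pair $(V_1,V_2)$ independent of $X$ gives a different associated vector copula, through $U_k=u_\circ+\rho(X)V_k^{1/d}X$. Vanishing noise selects the one in which $V_1$ and $V_2$ are independent.

Part (3) shows that the selection is stable, with a constant that depends on the dimension only. Part (4) shows that weak convergence suffices as long as the mass on the tie sets stays in place. Some condition of this kind is unavoidable. Indeed, let $C$ be any vector copula associated with $P$, and let $U\sim C$. The vector $(Q_k(U_k)+\eps U_k)_{k\le K}$ has the injective vector quantiles $Q_k+\eps\,\mathrm{Id}$, so $C$ is its only vector copula. Yet it lies within $\eps\sqrt D$ of a vector with distribution $P$. Hence, if $P$ has two vector copulas, no selection is continuous at $P$ in the weak topology or in a Wasserstein distance.

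\section{Recovering the Canonical Vector Copula from a Sample}\label{sec:sample}

Let $\hat P_n$ be the empirical distribution of the first $n$ terms of an i.i.d.\ sequence with distribution $P$. Theorem~\ref{thm:main} does not settle the behavior of $C_{\hat P_n}$. In Example~\ref{ex:sphere}, the tie set has full mass and the empirical distribution is singular with respect to the true one.

We therefore smooth. Let $\eps_n>0$ be deterministic, and draw $Y$ from $\hat P_n$ and $Z_k$ from $\gamma_k$, all independently. The distribution of $(Y_k+\eps_nZ_k)_{k\le K}$ is a kernel density estimator of $P$. Its marginals are absolutely continuous, so it has a unique vector copula, which we call $\hat C_n$. Label the blocks so that $d_1\ge d_2\ge\cdots\ge d_K$, and put $d_*=d_2$.

\begin{theorem}[Universal consistency]\label{thm:sample}
Let $\eps_n>0$ and $\eps_n\to0$.
\begin{enumerate}
\item Suppose that
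\begin{equation}\label{eq:band}
n\,\eps_n^{(d_*-1)/2}\to\infty.
\end{equation}
Then $\hat C_n\Rightarrow C_P$ almost surely, for every $P$ and all noise distributions $\gamma_k$.
\item If $d_*\ge2$ and the noise is standard Gaussian, there is a compactly supported $P$ such that, whenever \eqref{eq:band} fails, $\hat C_n$ does not converge to $C_P$ in probability.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:band} always holds if $d_*=1$. It is therefore necessary and sufficient in all dimensions for the Gaussian kernel. It is much weaker than the condition $n\eps_n^D\to\infty$ familiar from density estimation. The proof of Part (2) also shows that the unsmoothed estimator $C_{\hat P_n}$ can be inconsistent when $d_*\ge2$.

The exponent has a geometric explanation. Ties occur along hypersurfaces, and a curved hypersurface in $\R^d$ stays within $\eps$ of a tangent plane over a patch of area of order $\eps^{(d-1)/2}$. Such patches must contain many observations. If they do not, the conditional distributions of the ranks can fluctuate from one observation to the next. Fluctuations in a single block average out, but those in two blocks can be correlated. This is why the second largest dimension is the relevant one.

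\section*{Concluding remarks}

Every distribution has a vector copula that is selected by vanishing noise, is Lipschitz in the Hellinger distance, and can be estimated consistently. It plays for multivariate marginals the part that the checkerboard copula plays for univariate ones. Theorem~\ref{thm:sample} concerns the exact vector copula of the kernel estimator. We have not studied rates of convergence, or the additional error caused by discretizing the reference distributions.

\appendix

\section{Convexity and measure transport}\label{app:A}

\subsection{Potentials}
Let $\cF$ be the class of finite convex functions on $\R^d$ whose subgradients all lie in $\cU$. Equivalently, $\chi\in\cF$ if $\chi$ is convex and $\chi(y)-\chi(y')\le\sum_i(y_i-y_i')_+$ for all $y,y'$. The class is convex, contains the constants, and is closed under adding constants, finite maxima, pointwise limits, and the operation $\chi\mapsto\E\chi(\cdot+\eps Z)$. Its members are $\sqrt d$-Lipschitz, and their conjugates are infinite outside $\cU$.

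The theorem of \citet{McCann95} states that an absolutely continuous distribution is pushed to any given distribution by the gradient of a convex function, and that this gradient is almost surely unique. It follows that $\phi_P$ is the only $\chi\in\cF$ such that $\chi(0)=0$, $\chi^*$ is finite on $(0,1)^d$, and $\nabla\chi^*\#\mu=P$. For $\mu$-almost every $u$ and all $y$,
\begin{equation}\label{eq:inv}
u\in\partial\phi_P(y)\iff y=Q_P(u).
\end{equation}
If $P$ has a finite first moment, Fenchel's inequality gives
\begin{equation}\label{eq:dual}
J(P):=\max_{U\sim\mu,\;Y\sim P}\E[U^\top Y]=\min_{\chi\in\cF}\Big\{\int\chi\,dP+\int\chi^*d\mu\Big\},
\end{equation}
with the extrema attained at $\pi_P$ and $\phi_P$. The next fact is standard.

\begin{lemma}\label{lem:cont}
If $P_n\Rightarrow P$ on $\R^d$, then $\phi_{P_n}\to\phi_P$ locally uniformly and $\pi_{P_n}\Rightarrow\pi_P$.
\end{lemma}

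\begin{proof}
Any subsequence has a further subsequence along which $\phi_{P_n}\to\chi\in\cF$ locally uniformly and $\pi_{P_n}\Rightarrow\pi$, a coupling of $\mu$ and $P$. Subgradient inequalities pass to the limit, so $u\in\partial\chi(y)$ on the support of $\pi$. Hence $\chi^*$ is finite on the open cube and $y=\nabla\chi^*(u)$ $\pi$-almost surely. Thus $\chi=\phi_P$ and $\pi=\pi_P$.
\end{proof}

\subsection{The transform}
Let $\gamma$ be a noise distribution and $\kappa$ a distribution on $\cU$. Take a convex function whose gradient pushes $\gamma$ to $\kappa$, and replace it by the supremum of its tangent planes with slopes in $\cU$. This gives $\chi\in\cF$ with the same gradient $\gamma$-almost everywhere. Since $\chi\in L^1(\gamma)$ and $\chi^*\in L^1(\kappa)$, Fenchel's inequality shows that $U=\nabla\chi(Z)$ is the \emph{unique} coupling of $Z\sim\gamma$ and $U\sim\kappa$ that maximizes $\E[Z^\top U]$.

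By the argument of Lemma~\ref{lem:cont}, this coupling depends continuously on $\kappa$. We may therefore define $(Y,Z,U)$ by drawing $Y\sim P$ and then $(Z,U)$ from the optimal coupling of $\gamma$ and $\kappa_P(Y)$. A Borel version of $\E[U\mid Y,Z]$ is the required version of $T_P$. Set
\[
\tau_P(y)=\int z^\top T_P(y,z)\,\gamma(dz),\qquad\tau(P)=\int\tau_P\,dP .
\]
As $\gamma$ is centered, the independent coupling has value zero. So, $P$-almost everywhere,
\begin{equation}\label{eq:tau}
0\le\tau_P\le\sqrt d\;\E|Z|,\qquad\text{and}\qquad\tau_P=0\ \text{ outside }S_P.
\end{equation}

\subsection{Three results on convex functions}
We use the following published results. Here $\chi$ is a finite convex function on $\R^d$, and $\nabla^2\chi$ is its Alexandrov Hessian.
\begin{enumerate}
\item[(M)] \citep[Section 4]{McCann97} The image of the measure $\det\nabla^2\chi(y)\,dy$ under $\nabla\chi$ is bounded above by Lebesgue measure. If $\nabla\chi$ pushes a probability density $p$ to $\mu$, then $\det\nabla^2\chi=p$ almost everywhere on $\{p>0\}$.
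\item[(Z)] \citep{Zaj} If $d\ge2$, the points where $\chi$ is not differentiable are covered by countably many sets which, after a permutation of coordinates, have the form $\{(x,a(x)-b(x)):x\in\R^{d-1}\}$ with $a,b$ finite and convex. If $d=1$, these points are countable.
\item[(B)] \citep{Bron} A uniformly bounded, uniformly Lipschitz class of convex functions on a cube in $\R^m$, $m\ge1$, has a $\delta$-net in the supremum norm with at most $\exp(c\delta^{-m/2})$ elements, for all $0<\delta\le1$ and some constant $c$.
\end{enumerate}
We call \emph{patch} the part of a graph as in (Z) that lies over a compact cube of $\R^{d-1}$. If $d=1$, a patch is a point.

\section{Proofs}\label{app:B}

\subsection{Proof of Proposition~\ref{prop:noise}}
The first lemma reduces convergence of ranks to a single inequality.

\begin{lemma}\label{lem:select}
For each $n$, let $(Y^n,Z,U^n)$ be a random vector with $U^n\in\cU$ and with $Z\sim\gamma$ independent of $Y^n$. Suppose that $(U^n,Y^n)\Rightarrow\pi_P$ and $\liminf\E[Z^\top U^n]\ge\tau(P)$. Then $(Y^n,Z,U^n)\Rightarrow(Y,Z,T_P(Y,Z))$, where $(Y,Z)\sim P\otimes\gamma$.
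\end{lemma}

\begin{proof}
The sequence is tight. Any limit $(Y,Z,U)$ satisfies $(Y,Z)\sim P\otimes\gamma$ and $(U,Y)\sim\pi_P$. As $|Z^\top U^n|\le\sqrt d\,|Z|$, uniform integrability gives $\E[Z^\top U]\ge\tau(P)$. Given $Y=y$, the pair $(Z,U)$ is a coupling of $\gamma$ and $\kappa_P(y)$, so $\E[Z^\top U\mid Y]\le\tau_P(Y)$. Equality must hold almost surely. Uniqueness of the optimal coupling then gives $U=T_P(Y,Z)$.
\end{proof}

\begin{lemma}\label{lem:gain}
For every $P$ and $\eps>0$, we have $\E[Z^\top R_{P^\eps}(Y+\eps Z)]\ge\tau(P)$.
\end{lemma}

\begin{proof}
Let $U=T_P(Y,Z)$ and $U'=R_{P^\eps}(Y+\eps Z)$. Both have distribution $\mu$. Almost surely, $Y=\nabla\psi_P(U)$ and $Y+\eps Z=\nabla\psi_{P^\eps}(U')$, so
\begin{align*}
\psi_P(U')-\psi_P(U)&\ge Y^\top(U'-U),\\
\psi_{P^\eps}(U')-\psi_{P^\eps}(U)&\le(Y+\eps Z)^\top(U'-U).
\end{align*}
With $G=\psi_{P^\eps}-\psi_P$, this yields $G(U')-G(U)\le\xi:=\eps Z^\top(U'-U)$, and $\xi$ is integrable. Let $G_r$ be $G$ truncated to $[-r,r]$. Then $G_r(U')-G_r(U)$ has mean zero and is at most $\xi_+$. Letting $r\to\infty$, Fatou's lemma gives $\E\xi\ge0$, which is the claim.
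\end{proof}

Now put $U^\eps=R_{P^\eps}(Y+\eps Z)$. The pair $(U^\eps,Y+\eps Z)$ has distribution $\pi_{P^\eps}$, so $(U^\eps,Y)\Rightarrow\pi_P$ by Lemma~\ref{lem:cont}. Lemmas~\ref{lem:select} and~\ref{lem:gain} give $(Y,Z,U^\eps)\Rightarrow(Y,Z,T_P(Y,Z))$. Bounded continuous functions are dense in $L^2(P\otimes\gamma)$, so $U^\eps\to T_P$ weakly in that space. The norms are equal, because both vectors have distribution $\mu$. Hence the convergence is strong. \qed

\subsection{Proof of Proposition~\ref{prop:stab}}
(1) Let $\sigma=\sqrt{P\tilde P}$, and let $p_\eps$ and $\tilde p_\eps$ be the Lebesgue densities of $P^\eps$ and $\tilde P^\eps$. Put $\chi_\eps=(\phi_{P^\eps}+\phi_{\tilde P^\eps})/2\in\cF$. By (M) and the log-concavity of the determinant on positive semidefinite matrices,
\[
\det\nabla^2\chi_\eps\ge\sqrt{p_\eps\tilde p_\eps}\qquad\text{almost everywhere.}
\]
By the Cauchy--Schwarz inequality, the right side dominates the density of the image of $\sigma\otimes\gamma$ under $(y,z)\mapsto y+\eps z$. By (M) again, the image of $\sigma\otimes\gamma$ under $(y,z)\mapsto\nabla\chi_\eps(y+\eps z)$ is bounded by $\mu$.

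The finite measure $\sigma$ is absolutely continuous with respect to both $P$ and $\tilde P$. So, by Proposition~\ref{prop:noise}, these maps converge in $\sigma\otimes\gamma$-measure to $(T_P+T_{\tilde P})/2$. The bound passes to the limit, as one sees by testing against nonnegative continuous functions.

(2) Let $\lambda=P+\tilde P$, and let $s$ and $\tilde s$ be the square roots of the $\lambda$-densities of $P$ and $\tilde P$. Integrals below are with respect to $\lambda\otimes\gamma$. Fix $i\le d$, and let $X$ and $\tilde X$ be the $i$-th coordinates of $T_P$ and $T_{\tilde P}$, minus $1/2$. The function $\omega(x)=1/4-x^2$ is nonnegative on $[-1/2,1/2]$, with integral $1/6$. Put
\[
c=\frac{X+\tilde X}2,\qquad\delta=X-\tilde X,\qquad m=\frac{s+\tilde s}2,\qquad e=s-\tilde s.
\]
We have $\int\omega(X)s^2=\int\omega(\tilde X)\tilde s^2=1/6$, while $\int\omega(c)s\tilde s\le1/6$ by Part (1). Therefore
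\begin{align*}
0&\le\int\Big\{\frac{\omega(X)s^2+\omega(\tilde X)\tilde s^2}2-\omega(c)s\tilde s\Big\}\\
&=\int\Big\{\frac{\omega(c)e^2}2-\frac{\delta^2}4\Big(m^2+\frac{e^2}4\Big)-c\delta me\Big\}.
\end{align*}
Since $|c\delta me|\le\delta^2m^2/8+2c^2e^2$ and $c^2\le1/4$, we obtain
\[
\frac18\int\delta^2m^2\le\int\Big(\frac18+\frac32c^2\Big)e^2\le\frac12H^2(P,\tilde P).
\]
Finally, $m^2\ge\min(s^2,\tilde s^2)$. Summing over $i$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We first localize the preceding argument. The resulting lemma is also the key to Theorem~\ref{thm:sample}.

\begin{lemma}\label{lem:local}
Let $P_n\Rightarrow P$ on $\R^d$, and let $M$ be a compact set such that $(P_n\wedge P)(M)\to P(M)$. Then $\liminf\tau(P_n)\ge\int_M\tau_P\,dP$.
\end{lemma}

\begin{proof}
The set $E=\partial\phi_P(M)$ is compact, and $\mu(E)=P(M)$ by \eqref{eq:inv}. Let $\delta_n$ be the supremum of the distance to $E$ over all segments that join a point of $\partial\phi_{P_n}(y)$ to a point of $\partial\phi_P(y)$, with $y\in M$. Then $\delta_n\to0$. Indeed, if $y_n\to y$ in $M$ along a subsequence, Lemma~\ref{lem:cont} shows that all limits of points of $\partial\phi_{P_n}(y_n)$ or of $\partial\phi_P(y_n)$ lie in the convex set $\partial\phi_P(y)\subset E$. Let $E_n$ be the closed $\delta_n$-neighborhood of $E$, so that $\mu(E_n)\to\mu(E)$.

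Put $\sigma_n=(P_n\wedge P)|_M\otimes\gamma$, and consider its images under the three maps $T_{P_n}$, $T_P$ and $(T_{P_n}+T_P)/2$. Each image is carried by $E_n$. Each is bounded by $\mu$, the third by Proposition~\ref{prop:stab}(1). Each has total mass tending to $\mu(E)$. Hence all three converge to $\mu|_E$ in total variation, and the parallelogram law gives
\[
\int|T_{P_n}-T_P|^2d\sigma_n=\int\Big\{2|T_{P_n}|^2+2|T_P|^2-4\Big|\frac{T_{P_n}+T_P}2\Big|^2\Big\}d\sigma_n\to0.
\]
The transforms are bounded and $\int|z|\,d\gamma<\infty$, so $\int z^\top(T_{P_n}-T_P)\,d\sigma_n\to0$. By \eqref{eq:tau},
\[
\tau(P_n)\ge\int z^\top T_{P_n}\,d\sigma_n=\int_M\tau_P\,d(P_n\wedge P)+o(1)\to\int_M\tau_P\,dP.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Let $U_k=T_k(Y_k,Z_k)$. Given $Y$, these vectors are independent with distributions $\kappa_k(Y_k)$, so $U\sim C_P$. Moreover $(U_k,Y_k)\sim\pi_{P_k}$, so $U_k\sim\mu_k$ and $Q_k(U_k)=Y_k$. If all tie sets are null, then \eqref{eq:inv} shows that any associated vector copula is the distribution of $(R_{P_k}(Y_k))_{k\le K}$.

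(2) The perturbed marginals are absolutely continuous. By (1), the vector copula in question is the distribution of $(R_{P_k^{\eps_k}}(Y_k+\eps_kZ_k))_{k\le K}$. By Proposition~\ref{prop:noise}, this vector converges to $U$ in mean square.

(3) Couple $Y\sim P$ and $\tilde Y\sim\tilde P$, independently of the noise, so that $\Pr(Y\ne\tilde Y)=\TV(P,\tilde P)$. Let $\tilde U_k=T_{\tilde P_k}(\tilde Y_k,Z_k)$, so that $\tilde U\sim C_{\tilde P}$. The measure $\Pr(Y_k\in\cdot\,,Y=\tilde Y)$ is bounded by $P_k\wedge\tilde P_k$. Proposition~\ref{prop:stab}(2) therefore gives
\[
\E\big[|U-\tilde U|^2\,1\{Y=\tilde Y\}\big]\le4\sum_kd_kH^2(P_k,\tilde P_k).
\]
Since $|U-\tilde U|\le\sqrt D$, the first inequality follows. The second follows from $\TV\le H$ and $H(P_k,\tilde P_k)\le H(P,\tilde P)$.

(4) The hypothesis implies $(P_k^{(n)}\wedge P_k)(M)\to P_k(M)$ for each compact $M\subset S_k$. Lemma~\ref{lem:local}, \eqref{eq:tau} and inner regularity give $\liminf\tau(P_k^{(n)})\ge\tau(P_k)$. Let $Y^n\sim P^{(n)}$ be independent of the noise, and put $U_k^n=T_{P_k^{(n)}}(Y^n_k,Z_k)$. By Lemma~\ref{lem:select}, applied to each block, every limit of the tight sequence $(Y^n,Z,U^n)$ has the distribution of $(Y,Z,U)$. Hence $U^n\Rightarrow U$.
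\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}(1)}
The next two lemmas concern a single block. The first replaces the empirical distribution by one to which Lemma~\ref{lem:local} applies, while changing integrals of functions in $\cF$ by only $o(\eps_n)$.

\begin{lemma}\label{lem:approx}
Let $P$ be a distribution on $\R^d$, and let $M$ be a finite union of patches with $P(M)>0$. Suppose that $\eps_n\to0$ and $n\eps_n^{(d-1)/2}\to\infty$. Almost surely, there are compactly supported distributions $\tilde P_n$ such that
\[
\tilde P_n\Rightarrow P,\qquad(\tilde P_n\wedge P)(M)\to P(M),\qquad
\sup_{\chi\in\cF}\Big|\int\chi\,d(\tilde P_n-\hat P_n)\Big|=o(\eps_n).
\]
\end{lemma}

\begin{proof}
Let $\cG=\{\chi_1-\chi_2:\chi_1,\chi_2\in\cF\}$. This class is convex and symmetric, contains $\cF$, and is closed under adding constants. It is also closed under truncation, because $\max(\chi_1-\chi_2,c)=\max(\chi_1,\chi_2+c)-\chi_2$. Put
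\[
\cV_n=\{v\in\eps_n^{-1}\cG:0\le v\le1\}.
\]

\emph{Step 1: a uniform law of large numbers.} We claim that, for fixed $\delta\in(0,1)$ and large $n$, the class $\cV_n$ has a $\delta$-net in the supremum norm on $M$ with at most $\exp(c\,\eps_n^{-(d-1)/2})$ elements, where $c$ depends on $M$ and $\delta$. If $d=1$, this holds because $M$ is finite. If $d\ge2$, consider a patch in the graph of $a-b$. For $\chi\in\cF$ with $\chi(0)=0$, the function
\[
\chi(x,a(x)-b(x))+b(x)=\sup_{(u',t)\in\cU}\{x^\top u'+ta(x)+(1-t)b(x)-\chi^*(u',t)\}
\]
is convex in $x$. It is bounded and Lipschitz on the cube under the patch, uniformly in $\chi$. Each $v\in\cV_n$ equals $v(0)+(\chi_1-\chi_2)/\eps_n$, with $\chi_1(0)=\chi_2(0)=0$ and $v(0)\in[0,1]$. The claim follows from (B), applied on each patch with a radius proportional to $\delta\eps_n$.

We may take the net inside $\cV_n$. By Hoeffding's inequality, the probability that $|\int_Mv\,d(\hat P_n-P)|>\delta$ for some $v$ in the net is at most
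\[
2\exp\big(c\,\eps_n^{-(d-1)/2}-2n\delta^2\big),
\]
which is summable. Hence $\sup_{v\in\cV_n}|\int_Mv\,d(\hat P_n-P)|\to0$ almost surely. Let $\alpha_n=\hat P_n(\cdot\mid M)$, which is defined for large $n$, and let $\beta=P(\cdot\mid M)$. As $\hat P_n(M)\to P(M)>0$, almost surely
\[
\Delta_n:=\sup_{v\in\cV_n}\int v\,d(\alpha_n-\beta)\to0.
\]

\emph{Step 2: duality.} Let $\nu$ range over the distributions on $M$, which form a weakly compact convex set. Let $w$ range over continuous functions from $M$ to $[0,1]$, and $v$ over $\eps_n^{-1}\cG$. The expression $\int w\,d(\nu-\beta)+\int v\,d(\alpha_n-\nu)$ is affine and continuous in $\nu$ and in $(w,v)$ separately. The minimax theorem of \citet{Sion} gives
\begin{multline*}
\min_\nu\Big\{\TV(\nu,\beta)+\frac1{\eps_n}\sup_{g\in\cG}\int g\,d(\alpha_n-\nu)\Big\}\\
=\sup_{w,v}\Big\{\min_M(w-v)+\int v\,d\alpha_n-\int w\,d\beta\Big\}.
\end{multline*}
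On the right, add a constant to $v$ so that $\min_M(w-v)=0$. The truncation $v'$ of $v$ to $[0,1]$ then belongs to $\cV_n$ and satisfies $v\le v'\le w$ on $M$. So the right side is at most $\Delta_n$. Both terms on the left are nonnegative, and a minimizer $\nu_n$ therefore satisfies
\[
\TV(\nu_n,\beta)\le\Delta_n,\qquad\sup_{\chi\in\cF}\Big|\int\chi\,d(\alpha_n-\nu_n)\Big|\le\eps_n\Delta_n.
\]
Set $\tilde P_n=\hat P_n|_{M^c}+\hat P_n(M)\nu_n$. Almost surely, the first summand converges weakly to $P|_{M^c}$ and the second converges in total variation to $P|_M$. All three assertions follow.
\end{proof}

\begin{lemma}\label{lem:block}
Let $P$ be a distribution on $\R^d$, let $f:\cU\to[0,1]$ be continuous, and let $\eps_n\to0$. Write $R_n$ for the vector rank of $\hat P_n^{\eps_n}$, and put
\[
g_n(y)=\int f(R_n(y+\eps_nz))\,\gamma(dz),\qquad g(y)=\int f\,d\kappa_P(y).
\]
\begin{enumerate}
\item For each bounded Borel function $G$, we have $\int(g_n-g)G\,d\hat P_n\to0$ almost surely.
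\item If also $n\eps_n^{(d-1)/2}\to\infty$, then $\int(g_n-g)^2\,d\hat P_n\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue conditionally on the sample. Let $Y^n\sim\hat P_n$ be independent of $Z\sim\gamma$, and put $U^n=R_n(Y^n+\eps_nZ)$. Almost surely $\hat P_n^{\eps_n}\Rightarrow P$, so that $(U^n,Y^n)\Rightarrow\pi_P$ by Lemma~\ref{lem:cont}.

(1) If $G$ is bounded and continuous, this gives $\int g_nG\,d\hat P_n\to\int gG\,dP$. The law of large numbers gives the same limit for $\int gG\,d\hat P_n$. For general $G$, take a bounded continuous $G'$ close to $G$ in $L^1(P)$, and use $|g_n-g|\le1$ together with $\int|G-G'|\,d\hat P_n\to\int|G-G'|\,dP$.

(2) We first show that, almost surely,
\begin{equation}\label{eq:liminf}
\liminf\E[Z^\top U^n]\ge\tau(P).
\end{equation}
If $P(S_P)=0$, then $\tau(P)=0$, and \eqref{eq:liminf} follows from Lemma~\ref{lem:gain} applied to $\hat P_n$. Otherwise, take $M$ and $\tilde P_n$ as in Lemma~\ref{lem:approx}. The class $\cF$ is closed under averaging over the noise, so the dual formula in \eqref{eq:dual} gives
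\[
J(\hat P_n)-J(\tilde P_n)=o(\eps_n),\qquad J(\hat P_n^{\eps_n})-J(\tilde P_n^{\eps_n})=o(\eps_n).
\]
The primal formula gives
\begin{align*}
J(\hat P_n^{\eps_n})&=\E[(Y^n+\eps_nZ)^\top U^n]\le J(\hat P_n)+\eps_n\E[Z^\top U^n],\\
J(\tilde P_n^{\eps_n})&\ge\int(y+\eps_nz)^\top T_{\tilde P_n}(y,z)\,d(\tilde P_n\otimes\gamma)=J(\tilde P_n)+\eps_n\tau(\tilde P_n).
\end{align*}
Hence $\E[Z^\top U^n]\ge\tau(\tilde P_n)-o(1)$. By Lemma~\ref{lem:local}, the lower limit is at least $\int_M\tau_P\,dP$. By (Z), we can let $M$ increase along a sequence whose union contains $S_P$. In view of \eqref{eq:tau}, this proves \eqref{eq:liminf}.

Let $\bar Z$ be a further independent copy of $Z$, and put $\bar U^n=R_n(Y^n+\eps_n\bar Z)$. Lemma~\ref{lem:select} applies to both $(Y^n,Z,U^n)$ and $(Y^n,\bar Z,\bar U^n)$. In any joint limit, $Y$, $Z$ and $\bar Z$ are therefore independent, with $U=T_P(Y,Z)$ and $\bar U=T_P(Y,\bar Z)$. Thus
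\[
\int g_n^2\,d\hat P_n=\E[f(U^n)f(\bar U^n)]\to\int g^2\,dP.
\]
Finally, Part (1) with $G=g$ and the law of large numbers give, for any $\eps_n\to0$,
\begin{equation}\label{eq:square}
\int(g_n-g)^2\,d\hat P_n=\int g_n^2\,d\hat P_n-\int g^2\,dP+o(1)\quad\text{almost surely.}
\end{equation}
This completes the proof.
\end{proof}

We return to $K$ blocks. Take continuous functions $f_k:\cU_k\to[0,1]$, with corresponding functions $g_{k,n}$ and $g_k$. Under \eqref{eq:band}, Lemma~\ref{lem:block}(2) applies to every block $k\ge2$. So, almost surely,
\[
\int\prod_kf_k\,d\hat C_n=\int\prod_kg_{k,n}(y_k)\,d\hat P_n=\int g_{1,n}(y_1)\prod_{k\ge2}g_k(y_k)\,d\hat P_n+o(1).
\]
Let $G(y_1)=\E[\prod_{k\ge2}g_k(Y_k)\mid Y_1=y_1]$. The function $g_{1,n}$ depends only on the first blocks of the observations. Conditionally on these, Hoeffding's inequality shows that replacing $\prod_{k\ge2}g_k(y_k)$ by $G(y_1)$ changes the last integral by more than $\delta$ with probability at most $2e^{-2n\delta^2}$. By the Borel--Cantelli lemma and Lemma~\ref{lem:block}(1), the integral converges almost surely to
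\[
\int g_1G\,dP_1=\int\prod_kf_k\,dC_P.
\]
Letting the $f_k$ range over monomials gives $\hat C_n\Rightarrow C_P$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:sample}(2)}
Put $d=d_*\ge2$ and $m=d-1$. If \eqref{eq:band} fails, then $n\eps_n^{m/2}$ is bounded along a subsequence, to which we restrict attention. Let $X$ be as in Example~\ref{ex:sphere}. Let $P$ be the distribution of $Y_1=(X,0)\in\R^{d_1}$, $Y_2=X$, and $Y_k=0$ for $k>2$. Denote the sample of $X$ by $X_1,\ldots,X_n$.

\emph{Step 1: reduction to one block.} Choose a continuous $f:[0,1]^d\to[0,1]$ that equals one where $|u-u_\circ|\le1/8$ and zero where $|u-u_\circ|\ge1/4$. Define $R_n$, $g_n$ and $g$ as in Lemma~\ref{lem:block}, for the distribution of $X$. Since $\rho\le\sqrt d/2$, Example~\ref{ex:sphere} gives $g\ge\theta:=(4\sqrt d)^{-d}$.

By uniqueness in McCann's theorem, the vector quantile of a product distribution is the pair of the vector quantiles of its factors. This applies to $Y_1$ and, the noise being standard Gaussian, to its smoothed empirical distribution. Let $F(u)=f(u_{11},\ldots,u_{1d})f(u_2)$. Then
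\[
\int F\,d\hat C_n=\frac1n\sum_{i=1}^ng_n(X_i)^2,\qquad\int F\,dC_P=\E\,g(X)^2.
\]
If $\hat C_n$ converged to $C_P$ in probability, then \eqref{eq:square}, boundedness and exchangeability would give $\E(g_n(X_1)-g(X_1))^2\to0$. It therefore suffices to prove that
\begin{equation}\label{eq:bad}
\liminf\Pr\big(g_n(X_1)\le\theta/2\big)>0.
\end{equation}

\emph{Step 2: isolated observations.} Choose $A$ with $\Pr(|Z|>A)\le\theta/2$. There is a constant $c_1$ such that $\Pr(|X-x|\le r)\le c_1r^m$ for all unit vectors $x$ and all $r>0$. For a constant $L$ to be fixed below, put
\[
h=Ln^{-1/m},\qquad r_j=|X_j-X_1|,\qquad
N=\sum_{j=2}^n\gamma\big(\{z:r_j^2\le4\eps_n(|z|+A)\}\big).
\]
The event $I=\{\min_{j\ge2}r_j>4h\}$ has probability at least $(1-c_1(4L)^m/n)^{n-1}$ for large $n$, and this has a positive limit. Given $X_1$ and $I$, each $X_j$ with $j\ge2$ has a distribution bounded by twice that of $X$, for large $n$. Hence
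\[
\E[N\mid I]\le2c_1n\,(4\eps_n)^{m/2}\,\E(|Z|+A)^{m/2}\le c_2,
\]
where $c_2$ does not depend on $L$. By Markov's inequality, the event $I'=I\cap\{N\le2c_2\}$ has probability at least $\Pr(I)/2$.

\emph{Step 3: isolated observations rarely have central ranks.} Work on $I'$, with $n$ so large that $h\le1$. Suppose that for some $|z_0|\le A$ the point $y_0=X_1+\eps_nz_0$ has a rank $u_0=R_n(y_0)$ with $|u_0-u_\circ|\le1/4$. Let $\Sigma$ be the set of unit vectors $e$ with $|e-X_1|\le h$. The cone
\[
\Gamma=\{u_0+te:0<t\le1/4,\ e\in\Sigma\}
\]
lies in the cube and has volume at least $c_3h^m$, where $c_3>0$ depends only on $d$. By monotonicity, the vector quantile of the smoothed empirical distribution maps almost all of $\Gamma$ into
\[
O=\{y:e^\top(y-y_0)\ge0\text{ for some }e\in\Sigma\}.
\]
For $j\ge2$ and $e\in\Sigma$, we have $e^\top(X_j-X_1)\le-r_j^2/2+hr_j\le-r_j^2/4$. So $X_j+\eps_nz\in O$ implies $r_j^2\le4\eps_n(|z|+A)$. The smoothed empirical distribution thus gives $O$ a mass of at most $(1+N)/n$. Comparing with the volume of $\Gamma$, we find $c_3L^m\le1+2c_2$.

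Fix $L$ so large that this inequality is false. Then, on $I'$, we have $f(R_n(X_1+\eps_nz))=0$ for almost all $|z|\le A$, and so $g_n(X_1)\le\theta/2$. This proves \eqref{eq:bad}. \qed

\medskip
The same proof covers the unsmoothed estimator $C_{\hat P_n}$. Take $\eps_n=0$ and replace $R_n(y+\eps_nz)$ by the vector distributional transform of the empirical distribution of $X$. Lemma~\ref{lem:block}(1), and hence \eqref{eq:square}, hold with the same proofs, and Steps 1 to 3 apply with $N=0$ on $I$.

\end{document}
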